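# Asymptotic Exactness of Replicated VAMP for Stability Selection on a Fixed Dataset, at Regular Incoherent Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicated vector approximate message passing (rVAMP) predicts the resampling distribution of a penalized estimator without refitting. Its derivation rests on the replica method. We prove that the prediction is correct under conditions that can be checked on the data and on the algorithm's output. The dataset is fixed, and no model for it is assumed.

The main result concerns stability selection with the LASSO, with no ridge term. Suppose that the data and the fixed point satisfy explicit bounds and that a computable coherence $\delta$ is small. Then the predicted selection probabilities have small average error, up to the probability that the LASSO solution has a large norm.

For strongly convex penalties and smooth losses, under norm and moment bounds, small $\delta$ also certifies the predicted covariance matrix. For subsampled elastic-net logistic regression with independent Gaussian features, we derive all the conditions, simultaneously for every labelling. The bounds are uniform in the dimensions, but we give no rate in $\delta$.

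## 1 Introduction

Stability selection [1] ranks each variable by the probability that it is selected when the samples and penalties are drawn again. This probability is conditional on the dataset, and estimating it normally takes many refits. Takahashi and Kabashima [2] proposed rVAMP, which replaces the refits by one system of equations. They found close numerical agreement with direct resampling and expected the method to be exact for some class of large problems.

Two difficulties stand in the way of a proof. First, once the data are fixed, the feature matrix supplies no randomness. Only the resampling variables remain, and each coordinate has its own law. Second, the LASSO objective is not strongly convex. An approximate minimizer need not be close to the true one, and the support of the minimizer depends on all the resampling variables at once.

We overcome both difficulties. At a fixed point, rVAMP supplies a response matrix $W$ and a covariance matrix $\Sigma$. Subject to boundedness conditions, we show that rVAMP is accurate whenever most rows of these two matrices have only small off-diagonal entries. Theorem 1 treats the LASSO, and Theorem 2 treats strongly convex problems. Theorem 3 shows that the condition on $W$ and $\Sigma$ is automatic for a class of random designs.

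The proof first builds an approximate solution with Gaussian coordinates, using only the resampling variables. For the LASSO, we then show that the difference from the true solution carries almost no information about those variables. This forces the difference to vanish.

### 1.1 Related work

Malzahn and Opper [3] introduced analytical resampling by the replica method. Obuchi and Kabashima [4] gave a message passing version for the LASSO. The algorithm studied here is from [2]. It was extended in [5], which gives a replica analysis for rotation-invariant designs. Precise asymptotics for resampled estimators under random design models appear in [6, 7, 8].

For nearly deterministic matrices, [9, 10] prove universality using random signs and entrywise conditions. The result on estimators in [10] needs an i.i.d. signal and strong convexity. The work [11] treats deterministic matrices with a common polynomial nonlinearity. The work [12] treats diagonal expectation propagation for Gaussian matrices with a variance profile.

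The closest technique is that of Chen et al. [13]. They use an $\ell_4$ bound on a fixed projection to obtain Gaussian iterates, and deduce the basis pursuit threshold for independently drawn supports and signs. In our problem the responses are fixed, the parameters vary by coordinate, and the support is produced by the optimization.

Divergence-free iterations come from [14, 15]. The use of an iteration to approximate a solution follows [16, 17]. We also use Chatterjee's second-order Poincaré inequality [18] and the information bound of [19].

## 2 Resampling problem

The dataset consists of a matrix $A\in\mathbb R^{M\times N}$ with rows $a_\mu$, and convex differentiable losses $\ell_\mu$ that contain the responses $y_\mu$. A *site* $j$ is a feature $i$ or a sample $\mu$. There are $n=N+M$ sites.

The sites carry independent *marks* $\omega_j$ with countable range. The mark of a sample is its weight $c_\mu\ge0$. All features have one mark law, all samples have another, and both laws are fixed throughout. The resampled estimator is any choice of

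$$\hat x(\omega)\in\arg\min_x\ \sum_\mu c_\mu\ell_\mu(a_\mu^\top x)+\sum_i\phi_i(x_i;\omega_i),$$

where the penalties $\phi_i$ are closed, proper and convex.

Set $\hat u_\mu=-c_\mu\ell_\mu'(a_\mu^\top\hat x)$ and $\phi_\mu(u;c)=(c\ell_\mu)^*(-u)$, where $*$ denotes the convex conjugate. With $\hat z=(\hat x,\hat u)$ and $\phi=\sum_j\phi_j$, optimality reads

$$-J\hat z\in\partial\phi(\hat z),\qquad J=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}.\tag{1}$$

By *stability selection* we mean the following case:

- $\ell_\mu(t)=(y_\mu-t)^2/2$;
- the weights $c_\mu$ are Poisson or nondegenerate Bernoulli;
- $\phi_i(x)=\lambda_i|x|$, where $\lambda_i=\lambda\omega_i$ and $\omega_i>0$ takes finitely many values.

The target is $\hat\Pi_i=\mathbb P(\hat x_i\ne0)$. In [2], $c_\mu$ is Poisson with mean $1/2$ and $\omega_i$ is uniform on $\{1,2\}$.

We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$, and $\circ$ is the entrywise product. A vector $w$ defines a diagonal matrix $\mathrm{Di}(w)$; we omit $\mathrm{Di}$ when the meaning is clear.

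## 3 Replicated vector approximate message passing

### 3.1 Fixed points

The parameters are $Q,\chi,v\in[0,\infty)^n$ and $r\in\mathbb R^n$. Define

$$\eta_j(h;\omega)=\arg\min_z\{\phi_j(z;\omega)+\tfrac12Q_jz^2-hz\},\qquad F_j(h;\omega)=\eta_j(h;\omega)-\chi_jh,$$

$$H=J-Q,\qquad W=-(I+H\chi)^{-1}H.$$

Evaluate $\eta_j$ and $F_j$ at $(r_j+\sqrt{v_j}\,\xi;\omega_j)$, with $\xi$ an independent standard normal variable, and put $w_j=\operatorname{Var}F_j$. A *fixed point* is a solution of

$$\chi_j=\mathbb E\eta_j',\qquad W_{jj}=0,\qquad r=W\,\mathbb EF,\qquad v=(W\circ W)w.\tag{2}$$

If $v_j=0$, we interpret $\mathbb E\eta'_j$ as any limit of its values at nearby parameters with $v_j>0$.

Let $G=\chi(I+H\chi)^{-1}$ and $d=\chi/(1-Q\chi)$. Direct calculation gives

$$G=\chi+\chi W\chi=d^{1/2}(I+d^{1/2}Jd^{1/2})^{-1}d^{1/2},\qquad W=-H+HGH.\tag{3}$$

Equations (2) are the stationarity conditions of Algorithm 1 of [2] for maximum a posteriori estimation. In the notation of that paper,

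$$\hat Q_1=Q,\quad \hat Q_1r_1=r,\quad \hat\chi_1=v,\quad \hat Q_2=1/d,\quad \hat\chi_2=w/\chi^2,$$

and the diagonal blocks of $G$ are $\Lambda_x^{-1}$ and $\Lambda_u^{-1}$. The last three equations in (2) match the susceptibilities, means and variances of its two approximate densities.

For any $h$, the vectors $z=\eta(h)$ and $s=h-Qz$ satisfy

$$s\in\partial\phi(z),\qquad s+Jz=(I+H\chi)\big(h-WF(h)\big).\tag{4}$$

Define the exact *cavity field* $\hat h=(Q-J)\hat z$. By (1) and (4),

$$\hat z=\eta(\hat h),\qquad \hat h=WF(\hat h).$$

The rVAMP prediction is that $\hat h_j$ has law $\mathcal N(r_j,v_j)$ and is independent of $\omega_j$. For stability selection, this gives $\Pi_i=\mathbb P(|r_i+\sqrt{v_i}\,\xi|>\lambda_i)$.

### 3.2 Main results

Put $\Sigma=W\mathrm{Di}(w)W^\top$, whose diagonal is $v$. The *coherence* of the fixed point is

$$\delta=\frac1n\sum_j\Big(\max_{k\ne j}|W_{jk}|+\max_{k\neq j}|\Sigma_{jk}|\Big).$$

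Let $\mathsf W_2$ be the quadratic Wasserstein distance, and let $\mathsf d$ be the transport distance with cost $\min(|s-t|,1)$.

**Theorem 1 (stability selection).** For all $K\ge1$ and $\varepsilon>0$ there is $\delta_0>0$, depending only on $K$, $\varepsilon$ and the mark laws, with the following property. Consider any stability selection problem and any fixed point such that

$$\|A\|,\|W\|\le K,\qquad K^{-1}\le Q_j,\,v_j,\,\lambda_i\le K,\qquad \sum_jr_j^4+\sum_\mu y_\mu^4\le Kn.\tag{5}$$

Let $p_K=\mathbb P(|\hat x|^2>Kn)$. If $\delta\le\delta_0$, then

$$\frac1N\sum_i|\hat\Pi_i-\Pi_i|\le\varepsilon+p_K,\qquad \frac1n\sum_j\mathbb E\,\mathsf d\big(\mathcal L(\hat h_j\mid\omega_j),\mathcal N(r_j,v_j)\big)\le\varepsilon+p_K.$$

The bounds (5) force $M$ and $N$ to be comparable (Section 5.1). The term $p_K$ is the only quantity that is not read from the data and the fixed point. Section 7 shows that a sparse eigenvalue condition makes it vanish.

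**Theorem 2 (strongly convex estimators).** For all $K\geq 1$ and $\varepsilon>0$ there is $\delta_0>0$, with the same dependence, such that the following holds. Suppose that $\|A\|\le K$, that each $\phi_i$ is $K^{-1}$-strongly convex, and that each $c_\mu\ell_\mu'$ is $K$-Lipschitz. Consider a fixed point with

$$\max_jv_j\le K,\qquad \sum_j\mathbb E|F_j-\mathbb EF_j|^4\le Kn.\tag{6}$$

If $\delta\le\delta_0$, then

$$\frac1n\sum_j\mathbb E\,\mathsf W_2^2\big(\mathcal L(\hat h_j\mid\omega_j),\mathcal N(r_j,v_j)\big)\le\varepsilon,$$

$$\frac1n\big\|\operatorname{Cov}\hat z-(I+\chi W)\mathrm{Di}(w)(I+\chi W)^\top\big\|_{\rm tr}\le\varepsilon.$$

The predicted covariance equals $G\,\mathrm{Di}(\hat\chi_2)G^\top$. In this setting, the factorized density of [2] therefore gives the marginals, and its Gaussian density gives the covariance.

Call a random matrix $A$ *$K$-concentrated* if it satisfies two conditions:

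- its law is invariant under sign changes of rows and columns;
- $\mathbb P(|f(A)-\mathbb Ef(A)|>t)\le2e^{-nt^2/K}$ for every $f$ that is 1-Lipschitz in $\|\cdot\|_F$.

Independent centered Gaussian entries with variances at most $K/(2n)$ are an example.

**Theorem 3.**

(a) Let $A$ be $K$-concentrated and let $\varepsilon>0$. With probability tending to one as $n\to\infty$, every fixed point satisfying the hypotheses of Theorem 1 or 2, other than the one on $\delta$, has $\delta\le\varepsilon$. This holds simultaneously for all losses and penalties.

(b) Let $A$, the losses and the penalties be as in Theorem 2. Suppose also that $|\eta_j(h;\omega)-\eta_j(h;\omega')|\le K$ for all $h,\omega,\omega'$ and all $Q_j\ge0$. Then a fixed point exists, and every fixed point satisfies (6) with a constant depending only on $K$.

Part (b) covers the logistic and Huber losses with subsampling and a bounded random elastic-net penalty with a fixed positive ridge part. A net argument bounds the norm of a $K$-concentrated matrix with high probability. For these estimators and designs, the errors in Theorem 2 therefore tend to zero in probability, even if the responses are chosen after seeing $A$.

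## 4 Gaussian fields for the resampling problem

To prove Theorems 1 and 2, it suffices to consider a sequence of instances with fixed $K$ and $\delta\to0$. All limits refer to this sequence, and constants $C$ are uniform along it. We use three conventions:

- $\|X\|_*^2=\limsup n^{-1}\mathbb E|X|^2$;
- $B\approx B'$ means $\|B-B'\|_{\rm tr}=o(n)$;
- a deterministic matrix $B$ is *flat* if $\|B\|\le C$ and $\|B\|_4^4:=\sum_{j,k}B_{jk}^4=o(n)$.

We will often use the inequalities

$$\|\operatorname{Cov}(X,Y)\|_{\rm tr}^2\le\mathbb E|X|^2\,\mathbb E|Y|^2,\qquad \sum_j|B_{jj}|\le\|B\|_{\rm tr}\le\sqrt n\|B\|_F.$$

We also use the Powers–Størmer inequality $\|B^{1/2}-B'^{1/2}\|_F^2\le\|B-B'\|_{\rm tr}$ for $B,B'\succeq0$. It couples centered Gaussian vectors whose covariances are close.

All randomness is generated by independent standard Gaussian vectors $g_j$ of a fixed dimension, one per site. The marks at site $j$ are functions of $g_j$.

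### 4.1 Products of flat matrices

**Lemma 4.** Let $B_0,\dots,B_k$ be flat. Let $D_1,\dots,D_k$ be diagonal matrices with bounded entries of mean zero. Suppose that each diagonal is a $C^1$ function of $g$ whose Jacobian has bounded operator norm. Then $\mathsf M=B_0D_1B_1\cdots D_kB_k$ satisfies $\mathbb E\|\mathsf M\|_4^4=o(n)$.

*Proof.* We use induction on $k$. Write $\mathsf M=P_pD_pS_p$, and let $\mathcal J_p$ be the Jacobian of the diagonal of $D_p$. Then

$$|\nabla\mathsf M_{ij}|^2\le C\sum_p\big[(P_p\circ P_p)(S_p\circ S_p)\big]_{ij}.$$

The Gaussian inequality $\mathbb E|X-\mathbb EX|^4\le C\,\mathbb E|\nabla X|^4$ and the bound $\|S\circ S\|\le\|S\|^2$ give

$$\mathbb E\|\mathsf M-\mathbb E\mathsf M\|_4^4\le C\sum_p\mathbb E\|P_p\|_4^4=o(n).$$

For the mean, write $\mathsf M=B_0D_1\mathsf M'$, with $\mathsf M'=P'_pD_pS_p$ for $p\ge2$. Let $g^t=tg+\sqrt{1-t^2}\,g'$, where $g'$ is an independent copy of $g$. The identity $\operatorname{Cov}(X,Y)=\int_0^1\mathbb E\,\nabla X(g^t)\cdot\nabla Y(g)\,dt$ yields

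$$\mathbb E[D_1\mathsf M']=\sum_{p\ge2}\int_0^1\mathbb E\big[(P_p'\circ\Gamma_{p,t})S_p\big]dt,\qquad \Gamma_{p,t}=\mathcal J_1(g^t)\mathcal J_p(g)^\top.$$

Since $\|\Gamma\|\le C$, we have $\|P'\circ\Gamma\|_F^2\le\|P'\|_4^2\|\Gamma\|_4^2\le C\sqrt n\|P'\|_4^2$. Hence $\|\mathbb E\mathsf M\|_F^2=o(n)$. The entries of $\mathbb E\mathsf M$ are bounded, so $\|\mathbb E\mathsf M\|_4^4=o(n)$. ∎

### 4.2 Fields

We define *smooth fields* recursively, in a number of steps that is fixed along the sequence. Let $\mathbf U=(U^1,\dots,U^k)$, $k\ge0$, be smooth fields. Let $Y_j=f_j(\mathbf U_j,g_j)$, where the $f_j$ are $C^2$ with uniformly bounded first and second derivatives. Suppose that

$$\mathbb EY_j=0,\qquad \mathbb E\,\partial_{U^a}f_j(\mathbf U_j,g_j)=0\quad\text{for all }j,a.$$

Then $BY$ is a smooth field for every flat $B$. Smooth fields are centered and uniformly Lipschitz in $g$.

A *field* is a $\|\cdot\|_*$-limit of smooth fields. The squared coordinates of a field, at a uniformly random site, are asymptotically uniformly integrable, because smooth fields have bounded fourth moments.

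**Lemma 5.** Let $\mathbf U$ be a tuple of fields. Let $\mathbf Z$ be a centered Gaussian vector, independent of $g$, with $\operatorname{Cov}\mathbf Z\approx\operatorname{Cov}\mathbf U$. Uniformly over permutations $\pi$ of the sites,

$$\frac1n\sum_j\mathsf W_2^2\big(\mathcal L(\mathbf U_j,\mathbf U_{\pi j},g_j,g_{\pi j}),\ \mathcal L(\mathbf Z_j,\mathbf Z_{\pi j},g_j,g_{\pi j})\big)\to0.$$

*Proof.* By approximation and Gaussian coupling, we may assume that the fields are smooth and the covariances equal.

Apply the chain rule repeatedly. The Hessian $\nabla^2U_j$ becomes a finite sum of terms

$$\sum_l\mathsf M_{jl}\,(\nabla V_l)^\top(\nabla^2f_l)(\nabla V_l),$$

where $\mathsf M$ is as in Lemma 4 and $V_l$ lists the arguments of $f_l$. Likewise, $\partial U_j/\partial g_l$ is a finite sum of terms $\mathsf M_{jl}\,\partial_gf_l$. Therefore

$$\|\nabla^2U_j\|+\max_l|\partial U_j/\partial g_l|\le C\sum_{\mathsf M}\max_l|\mathsf M_{jl}|.$$

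By Lemma 4, the fourth moment of the right side tends to zero uniformly outside a set of $o(n)$ sites. At the remaining sites, $\operatorname{Cov}(U_j,g_l)=\mathbb E\,\partial U_j/\partial g_l\to0$.

Theorem 2.2 of [18] concerns a $C^2$ function $X(g)$. It bounds the total variation distance to the normal law with the same mean and variance by

$$2\sqrt5\,(\mathbb E|\nabla X|^4\,\mathbb E\|\nabla^2X\|^4)^{1/4}/\operatorname{Var}X.$$

Apply it to linear combinations of $(\mathbf U_j,\mathbf U_{\pi j},g_j,g_{\pi j})$, with $j$ and $\pi j$ outside the exceptional set. These vectors are centered and uniformly sub-Gaussian, so their laws are precompact in $\mathsf W_2$. Every limit has Gaussian, possibly degenerate, projections, and it has the required covariance. Thus the distances tend to zero at these sites. They are bounded at the others. ∎

Indicators of mark values can be approximated by Lipschitz functions of $g_j$. Together with uniform integrability, Lemma 5 then shows that a field with $\operatorname{Cov}U\approx\Sigma$ satisfies

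$$\frac1n\sum_j\mathbb E\,\mathsf W_2^2\big(\mathcal L(U_j\mid\omega_j),\mathcal N(0,v_j)\big)\to0.\tag{7}$$

### 4.3 One step of state evolution

A family $f_j(t,\omega)$ is *tame* if, for some $\alpha_j$ with $\sum_j\mathbb E\alpha_j(\omega_j)^4\le Cn$,

$$|f_j(t,\omega)|\le\alpha_j(\omega)+C|t|,\qquad |f_j(t,\omega)-f_j(t',\omega)|\le C(1+|t|+|t'|)|t-t'|.$$

Here a mark may also be a tuple of marks with a fixed joint law.

**Proposition 6.** Let $\mathbf U$ and $\mathbf Z$ be as in Lemma 5, and let $f^1,f^2$ be tame. Suppose that each $f^a_j(\mathbf Z_j,\omega_j)$ has mean zero and is uncorrelated with $\mathbf Z_j$. Then $Bf^a(\mathbf U,\omega)$ is a field for every flat $B$, and

$$\operatorname{Cov}\big(f^1(\mathbf U,\omega),f^2(\mathbf U,\omega)\big)\approx\operatorname{Cov}\big(f^1(\mathbf Z,\omega),f^2(\mathbf Z,\omega)\big).$$

*Proof. Smoothing.* Fix $\varepsilon>0$ and let $f=f^a$. Set $f_j(\cdot,\omega)$ to zero when $\alpha_j(\omega)$ is large or $\omega$ lies outside a large finite set. Cut off and mollify in $t$, and replace the indicators of mark values by smooth functions of $g_j$. By uniform integrability, this gives bounded functions $\tilde f_j(t,g_j)$, with bounded derivatives, that are within $\varepsilon$ of $f$ in $\|\cdot\|_*$ at both $\mathbf U$ and $\mathbf Z$.

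Next choose smooth fields $\tilde{\mathbf U}$ close to $\mathbf U$. Let $\tilde{\mathbf Z}$ be Gaussian with their covariance, coupled closely to $\mathbf Z$. Define

$$\check f_j(t,g_j)=\tilde f_j(t,g_j)-\mathbb E\tilde f_j(\tilde{\mathbf U}_j,g_j)-t\cdot\mathbb E\nabla_t\tilde f_j(\tilde{\mathbf U}_j,g_j).$$

The subtracted coefficients are bounded. By Lemma 5, they approach the coefficients computed under $\mathbf Z$, on average over $j$, as $\tilde{\mathbf U}\to\mathbf U$.

Under $\mathbf Z$, Gaussian integration by parts identifies this affine function with the projection of $\tilde f_j$ onto $\operatorname{span}(1,\mathbf Z_j)$. The projection of $f_j$ is zero, so that of $\tilde f$ has seminorm at most $\varepsilon$. For $\tilde{\mathbf U}$ close enough to $\mathbf U$, we obtain

$$\|f(\mathbf U,\omega)-\check f(\tilde{\mathbf U},g)\|_*\le3\varepsilon,\qquad \|f(\mathbf Z,\omega)-\check f(\tilde{\mathbf Z},g)\|_*\le3\varepsilon.$$

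Since $B\check f(\tilde{\mathbf U},g)$ is a smooth field, the first claim follows.

*Covariance.* Let $Y^a=\check f^a(\tilde{\mathbf U},g)$ and $\Gamma=\operatorname{Cov}(Y^1,Y^2)$. Let $\Gamma^0$ be the same matrix with $\tilde{\mathbf Z}$ in place of $\tilde{\mathbf U}$. It suffices to prove that $R=\Gamma-\Gamma^0$ has $\|R\|_F^2=o(n)$.

The Poincaré inequality gives $\|R\|\le C$. Lemma 5 gives $\sum_j|R_{j,\pi j}|=o(n)$ uniformly in $\pi$. Each row and column has at most $Ct^{-2}$ entries of modulus above $t$. By König's edge-coloring theorem, $Ct^{-2}$ permutations cover these entries. Hence $\|R\|_4^4\le Ct^2n+o(n)$ for every $t>0$, and $R$ is flat.

It follows that $RY^2$ is itself a smooth field. Put $\beta_j^a=\mathbb E\nabla_t\check f^a_j(\tilde{\mathbf Z}_j,g_j)$. Lemma 5 gives $\sum_j|\beta_j^a|=o(n)$. Applying Lemma 5 to $(\tilde{\mathbf U},RY^2)$ and integrating by parts,

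$$\langle R,\Gamma\rangle=\sum_j\mathbb E\,Y_j^1(RY^2)_j=\sum_j\beta_j^1\cdot\operatorname{Cov}\big(\tilde{\mathbf U}_j,(RY^2)_j\big)+o(n)=o(n).$$

Let $\Xi_{jk}=\operatorname{Cov}(\tilde{\mathbf Z}_j,\tilde{\mathbf Z}_k)$, so that $\sum_k\|\Xi_{jk}\|^2\le C$. For $j\ne k$, a second-order expansion in this cross-covariance gives

$$\Gamma^0_{jk}=(\beta_j^1)^\top\Xi_{jk}\beta_k^2+O(\|\Xi_{jk}\|^2).$$

Therefore $|\langle R,\Gamma^0\rangle|\le C\sum_j(|\beta_j^1|+\max_k|R_{jk}|)=o(n)$. Finally, $\|R\|_F^2=\langle R,\Gamma\rangle-\langle R,\Gamma^0\rangle=o(n)$. ∎

## 5 Approximate solution at a fixed point

### 5.1 Stability

Let $\tau_j=\operatorname{Var}\eta_j'$, with $\tau_j=0$ when $v_j=0$. Define $T=(W\circ W)\mathrm{Di}(\tau)$.

**Lemma 7.** Under the hypotheses of either Theorem 1 or Theorem 2, the quantities $Q_j$, $\chi_j$, $\|W\|$ and the Lipschitz constants of the $F_j$ are bounded. Moreover, there are a constant $\rho<1$ and a vector $a\in[C^{-1},C]^n$ with $Ta\le\rho a$.

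*Proof.* Changing the sign of the sample coordinates turns $H$ into $H^\top$, and $W$ into $W^\top$. Thus $|W_{jk}|=|W_{kj}|$.

The vector $z=e_j+\chi We_j$ satisfies $Jz=Qz-We_j$. The identities $z^\top Jz=0$ and $(Jz)_j=Q_j$ give

$$Q_j=\sum_kW_{jk}^2\,\chi_k(1-Q_k\chi_k),\qquad Q_j^2\le\|A\|^2{\sum_k}'\chi_k^2W_{jk}^2.\tag{8}$$

The primed sum runs over samples if $j$ is a feature, and over features if $j$ is a sample.

In Theorem 2, every $\phi_j$ is $K^{-1}$-strongly convex. Take $a=Q+K^{-1}$, so that $0\le\eta_j'\le1/a_j$. Then $\chi_k(1-Q_k\chi_k)\ge\chi_k^2/K$, and (8) gives $Q_j\le K^3$. Also $d\le K$, so (3) gives $\|G\|\le K$ and $\|W\|\le C$. Since $a_k\tau_k\le\chi_k(1-Q_k\chi_k)$, we obtain $Ta\le Q\le\rho a$. This argument uses neither (6) nor the last two equations of (2).

In Theorem 1, $0\le\eta_j'\le1/Q_j\le K$. For features, $\eta_i'\in\{0,1/Q_i\}$, so $Q_i\tau_i=\chi_i(1-Q_i\chi_i)$. For samples, $\eta_\mu(h)=c(h+y_\mu)/(1+cQ_\mu)$, so

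$$\chi_\mu(1-Q_\mu\chi_\mu)-Q_\mu\tau_\mu=\mathbb E\frac{c}{(1+cQ_\mu)^2}\ge2\kappa$$

for a constant $\kappa>0$. Take $a_i=Q_i$ and $a_\mu=Q_\mu+\kappa/K^2$. Then

$$(Ta)_j\le Q_j-\kappa\sum_\mu W_{j\mu}^2.$$

For a sample, this is at most $a_j-\kappa/K^2$. For a feature, (8) gives $\sum_\mu W_{j\mu}^2\ge K^{-6}$. ∎

In Theorem 1, the bound $\sum_k'W_{jk}^2\ge K^{-6}$ holds at every site. Together with $\|W\|\le K$, it gives $K^{-8}\le M/N\le K^8$.

In both theorems $W$ is flat, because $\|W\|_4^4\le C\delta n$. The functions

$$f_j(t,\omega)=F_j(r_j+t;\omega)-\mathbb EF_j$$

are tame. In Theorem 2 this follows from (6). In Theorem 1, $f_i(0,\omega)$ is bounded and $f_\mu=(\eta'_\mu-\chi_\mu)(r_\mu+y_\mu+t)$. In particular, $|w|^2\le Cn$ and $\|\Sigma\|_F^2\le Cn$.

Let $Z\sim\mathcal N(0,\Sigma)$. By the first equation of (2), $f_j(Z_j,\omega_j)$ is centered and uncorrelated with $Z_j$.

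**Lemma 8.**

(a) $\operatorname{Cov}f(Z,\omega)\approx\mathrm{Di}(w)$.

(b) Let $D_j=D_j(Z_j,\omega_j)$ be bounded and centered. Let $\Lambda\succeq0$ satisfy $\|\Lambda\|_F^2\le Cn$ and $\Lambda_{jj}\le Cv_j$. Then $(\mathbb E[D_jD_k]\Lambda_{jk})_{j,k}\approx\mathrm{Di}(\mathbb E[D_j^2]\Lambda_{jj})$.

*Proof.* Consider $j\ne k$ with $v_j,v_k\ge\varepsilon$. The Hermite expansion of $\mathbb E[f_j\mid Z_j]$ starts at degree two, and that of $\mathbb E[D_j\mid Z_j]$ at degree one. In either part, the $(j,k)$ entry therefore has modulus at most $C\varepsilon^{-1}|\Sigma_{jk}||\Lambda_{jk}|$, where $\Lambda=\Sigma$ in (a).

The trace norm is at most the sum of the Euclidean norms of the rows. These entries thus contribute at most $C\varepsilon^{-1}\sqrt{n\delta}\,\|\Lambda\|_F=o(n)$.

Off the diagonal, each matrix agrees with a covariance matrix whose $j$th variance is at most $Cv_j$. The sites with $v_j<\varepsilon$ therefore contribute at most $C\sqrt\varepsilon\,n$. Let $\varepsilon\to0$. ∎

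### 5.2 Construction

Let $S$ contain each site independently with probability $\theta$. Let $\omega'$ be obtained from $\omega$ by redrawing the marks in $S$.

**Proposition 9.** There is a field $U=U(\omega)$ such that $h=r+U$ satisfies

$$\operatorname{Cov}U\approx\Sigma,\qquad \|h-WF(h)\|_*=0.\tag{9}$$

Moreover, $U'=U(\omega')$ is a field, and for all $\alpha,\theta>0$,

$$\limsup\frac1n\sum_j\mathbb P(|U_j-U_j'|>\alpha)\le2e^{-\alpha^2/(C\theta)}.\tag{10}$$

*Proof.* Let $\Psi(V,\omega)=Wf(V,\omega)$. For $0\preceq\Lambda\preceq\Sigma$, take independent centered Gaussian vectors $Z_0,Z_1,Z_1'$ with covariances $\Sigma-\Lambda,\Lambda,\Lambda$. Put $(Z,Z')=(Z_0+Z_1,Z_0+Z_1')$. A pair of fields $(V,V')$ has *type* $\Lambda$ if $\operatorname{Cov}(V,V')\approx\operatorname{Cov}(Z,Z')$, both read as joint $2n\times2n$ covariance matrices.

We claim that $(\Psi(V,\omega),\Psi(V',\omega'))$ is then a pair of fields of some type $\Lambda^+$, with

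$$\operatorname{diag}\Lambda^+\le T\operatorname{diag}\Lambda+\theta v+e,\qquad \textstyle\sum_j|e_j|=o(n).\tag{11}$$

Let $\Gamma=\mathbb E[f(Z,\omega)f(Z,\omega)^\top]$ and $\Gamma'=\mathbb E[f(Z,\omega)f(Z',\omega')^\top]$. The two vectors are conditionally i.i.d. given $(Z_0,S,\omega_{S^c})$, so $0\preceq\Gamma'\preceq\Gamma$. Gaussian regression shows that each $j$th coordinate is uncorrelated with both $Z_j$ and $Z'_j$. By Proposition 6, the new pair consists of fields with covariance blocks $W\Gamma W^\top$ and $W\Gamma'W^\top$, up to $\approx$.

Lemma 8(a) gives $R:=W\Gamma W^\top\approx\Sigma$. Write $W(\Gamma-\Gamma')W^\top=R^{1/2}BR^{1/2}$ with $0\preceq B\preceq I$. By the Powers–Størmer inequality, the new pair has type $\Lambda^+=\Sigma^{1/2}B\Sigma^{1/2}$.

Let $\dot f_j=\partial_tf_j(Z_j,\omega_j)$, with $\dot f_j=0$ when $v_j=0$. We have

$$\Gamma-\Gamma'\preceq\mathbb E[\dot f\dot f^\top]\circ\Lambda+\theta\,\mathrm{Di}(w).$$

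For $\theta=0$, this is the Poincaré inequality in $Z_1$. Redrawing marks changes only the diagonal of $\Gamma'$, and lowers its $j$th entry by at most $\theta w_j$. Lemma 8(b) now gives (11).

By Lemma 7, $t$ applications of the claim give

$$\operatorname{diag}\Lambda\le C(\rho^t+\theta)+e,\qquad \textstyle\sum_j|e_j|=o(n),\tag{12}$$

where $C$ does not depend on $t$ or $\theta$.

Start from the field $U^0=W\mathrm{Di}(\sqrt w)\xi$, with $\xi$ a fresh standard Gaussian vector, and put $U^{t+1}=\Psi(U^t,\omega)$. Each $U^t$ is a field with covariance $\approx\Sigma$. Integration by parts shows that $U^0$ and $U^1$ are uncorrelated, so $(U^0,U^1)$ has type $\Sigma$. Then (12), with $\theta=0$, gives $\|U^{t+1}-U^t\|_*^2\le C\rho^t$.

Let $t$ grow slowly enough along the sequence of instances. This produces a $\|\cdot\|_*$-limit $U$ of the $U^t$. It is a field, and it satisfies (9) because $r=W\mathbb EF$ and $\Psi$ is Lipschitz.

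Two runs started from independent copies of $\xi$ also begin with type $\Sigma$. With $\theta=0$, (12) gives $\|U-\mathbb E[U\mid\omega]\|_*=0$, so we may take $U$ to depend on $\omega$ alone. With $\theta>0$, it gives

$$\sum_j\big(\operatorname{Var}(U_j-U_j')-C\theta\big)_+=o(n).$$

Lemma 5 and the Gaussian tail bound imply (10). ∎

### 5.3 Proof of Theorem 2

Take $h$ from Proposition 9, define $z,s$ as in (4), and put $\hat s=-J\hat z$. By (4) and (9), $\varrho=s+Jz$ has $\|\varrho\|_*=0$. Since $J$ is skew-symmetric,

$$\sum_j(\hat z_j-z_j)(\hat s_j-s_j)=-(\hat z-z)^\top\varrho.\tag{13}$$

Strong convexity gives $|\hat z-z|\le K|\varrho|$. Hence $\|\hat h-h\|_*=0$, and (7) proves the first assertion.

Also $\|\hat z-(I+\chi W)F(h)\|_*=0$. Proposition 6 and Lemma 8(a) give $\operatorname{Cov}F(h)\approx\mathrm{Di}(w)$, which proves the second. ∎

## 6 Stability selection

We now prove Theorem 1. Keep $h$, $z=(x,u)$, $s$ and $\varrho$ as above. On the event $|\hat x|^2\le Kn$, put

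$$\Delta=\hat h-h,\qquad \Delta z=\hat z-z,\qquad \Delta s=\hat s-s.$$

Set all three to zero otherwise. They are functions of $\omega$, and $\Delta=\Delta s+Q\Delta z$. Our goal is

$$\frac1n\sum_j\mathbb E\min(|\Delta_j|,1)\to0.\tag{14}$$

### 6.1 Consequences of convexity

We first control large weights. Let $R_\mu=y_\mu-a_\mu^\top\hat x$. Adding the two optimality inequalities shows that $R_\mu^2$ cannot increase when $c_\mu$ increases. Comparison with $x=0$ gives $\sum c_\mu R_\mu^2\le\sum c_\mu y_\mu^2$. Thus, for $L\ge0$,

$$\sum_\mu\mathbb E[\hat u_\mu^2;c_\mu>L]\le\frac{\mathbb E[c^2;c>L]}{\mathbb P(c=1)}\,\mathbb Ec\,|y|^2.$$

Also $|u_\mu|\le K|h_\mu+y_\mu|$, and these bounds have uniformly integrable squares. Hence $\|\Delta z\|_*+\|\Delta\|_*\le C$. Moreover, the part of $\Delta u$ on $\{c_\mu>L\}$ has seminorm tending to zero as $L\to\infty$.

The terms $\Delta z_j\Delta s_j$ are nonnegative. By (13), their expected sum is $o(n)$. Since $\Delta u_\mu=c_\mu\Delta s_\mu$, we obtain $\|\Delta u\|_*=0$. The relation $\Delta s_x=A^\top\Delta u-\varrho_x$, valid on the event above, then gives $\|\Delta s_x\|_*=0$.

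Define $b_i=Q_i^{-1}-\chi_i$ and $b_\mu=-\chi_\mu$. Subtracting (9) from $\hat h=WF(\hat h)$ gives

$$\Delta=Wb\Delta+e,\qquad\|e\|_*=0.\tag{15}$$

For $\alpha>0$, let

$$\mathcal R=\{i:|h_i|\le\lambda_i-\alpha\}\cup\{\mu:c_\mu\ge1\}.$$

At a feature in $\mathcal R$, we have $x_i=0$ and $s_i=h_i$, so $\Delta x_i\Delta s_i\ge\alpha|\Delta x_i|$. At a sample in $\mathcal R$, we have $|\Delta_\mu|\le(1+K)|\Delta u_\mu|$. Therefore

$$\mathbb E\sum_{j\in\mathcal R}|\Delta_j|=o(n).\tag{16}$$

Convexity leaves the sites outside $\mathcal R$ uncontrolled. The rest of the proof deals with them.

### 6.2 The error lies near a small subspace

Let $\psi_i(t,\lambda_i)$ equal 1 for $|t|\le\lambda_i-3\alpha$, equal 0 for $|t|\ge\lambda_i-2\alpha$, and be linear in $|t|$ in between. Let $\psi_\mu=1\{c_\mu\ge1\}$. Write $\bar\psi_j$ for the mean of $\psi_j$ when $t\sim\mathcal N(r_j,v_j)$.

With $h'=r+U'$, define a random diagonal matrix by

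$$D_j=b_j\Big(1-\frac{1\{j\notin S\}\,\psi_j(h_j',\omega_j')}{(1-\theta)\bar\psi_j}\Big)\quad\text{if }|r_j|\le\theta^{-1/2},\qquad D_j=0\quad\text{otherwise}.$$

It depends only on $(\omega',S)$. For fixed small $\alpha$ and $\theta$, its entries are bounded and Lipschitz in $h_j'$. If $h'_j$ is replaced by an independent $\mathcal N(r_j,v_j)$ variable, then $D_j$ is centered, with variance

$$\tau_j^+\le b_j^2\Big(\frac1{(1-\theta)\bar\psi_j}-1\Big).$$

We claim that $\sup_j(\tau_j^+-\tau_j)_+\to0$ as $\alpha,\theta\to0$, uniformly along the sequence. Put $q_i=1-\Pi_i$ and $q_\mu=\mathbb P(c\ge1)$.

- For a sample, $\bar\psi_\mu=q_\mu$, and Cauchy–Schwarz gives $\tau_\mu\ge b_\mu^2(1/q_\mu-1)$.
- For a feature, $b_i=q_i/Q_i$ and $\tau_i=b_i^2(1/q_i-1)$. On bounded ranges of $r_i$, $\bar\psi_i/q_i\to1$ uniformly. For $|r_i|>K$ and $\alpha\le1/(6K)$,

$$q_i\le e^{-(|r_i|-K)^2/(2v_i)},\qquad \bar\psi_i\ge C^{-1}e^{-(|r_i|+K)^2/(2v_i)}.$$

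Thus $q_i^2/\bar\psi_i\to0$ uniformly as $|r_i|\to\infty$, and the claim follows.

Fix $\alpha$ so that $T^+=(W\circ W)\mathrm{Di}(\tau^+)$ satisfies $T^+a\le\rho'a$ for all small $\theta$, with a constant $\rho'<1$.

Let $\zeta$ be a fresh standard Gaussian vector, and put $V^k=(WD)^kW\zeta$. By the symmetry $\zeta\mapsto-\zeta$, the vectors $V^k$ and $U'$ are uncorrelated. Proposition 6 applies inductively to the tame functions $D_jV_j^k$, so each $V^k$ is a field. By Lemma 8(b), the variance vector of $V^{k+1}$ is $T^+$ times that of $V^k$, up to $o(n)$ in $\ell_1$. Hence

$$\limsup n^{-1}\mathbb E\|(WD)^kW\|_F^2\le C\rho'^k.$$

Since $D$ is bounded, we can choose $k=k(\theta)$ so that eventually $\mathbb E\|(WD)^k\|_F^2\le\theta^4n$.

For a threshold $\kappa_1>0$, define

$$\mathcal E=\{j:D_j\ne b_j,\ |\Delta_j|>\kappa_1\}.$$

If $D_j\ne b_j$, then $|r_j|>\theta^{-1/2}$, or $|h_j-h_j'|>\alpha$, or $j\in\mathcal R$. By (5), (10) and (16), eventually $\mathbb E|\mathcal E|\le C\theta^2n$. Here and below, $C$ does not depend on $\theta$ or $\kappa_1$.

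Iterating (15) gives

$$\Delta=(WD)^k\Delta+\sum_{l<k}(WD)^l\big(W(b-D)\Delta+e\big).$$

Let $\mathcal V$ be spanned by two families of vectors:

- the left singular vectors of $(WD)^k$ with singular value above $\theta$;
- the columns of $\sum_{l<k}(WD)^lW$ indexed by $\mathcal E$.

This subspace depends only on $(\omega',S,\mathcal E)$. The distance from $\Delta$ to $\mathcal V$ is at most $\theta|\Delta|+C_\theta(\kappa_1\sqrt n+|e|)$. Choosing $\kappa_1$ small, we eventually have

$$\mathbb E|\mathcal E|+\mathbb E\dim\mathcal V+\mathbb E\operatorname{dist}(\Delta,\mathcal V)^2\le C\theta^2n.\tag{17}$$

### 6.3 The error carries almost no information

Fix $\kappa>0$, and let $X=\Delta+\kappa\zeta'$, with $\zeta'$ an independent standard Gaussian vector. We write $\mathcal I$ for mutual information. The quantity $\mathcal I(X;\omega)$ is finite, and we show that it is $o(n)$.

Since the marks are independent, for every set $B$ of sites,

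$$\mathcal I(X;\omega_B)=\sum_{j\in B}\mathcal I(X;\omega_j\mid\omega_{B\cap[1,j)})\le\sum_{j\in B}\mathcal I(X;\omega_j\mid\omega_{[1,j)}).$$

Averaging over $B=S^c$ gives $\mathcal I(X;\omega',S)\le(1-\theta)\mathcal I(X;\omega)$, a form of Shearer's inequality. Given $\omega$, the vector $X$ is independent of $(\omega',S)$. Therefore

$$\theta\,\mathcal I(X;\omega)\le\mathcal I(X;\omega\mid\omega',S).\tag{18}$$

The right side is at most the entropy of $\mathcal E$ plus $\mathcal I(X;\omega\mid\omega',S,\mathcal E)$. By (17), the entropy is at most $C\theta^2\log(1/\theta)\,n$.

The second term is at most the mean relative entropy of $\mathcal N(\Delta,\kappa^2I)$ with respect to $\mathcal N(0,\kappa^2I+\theta^{-2}P_{\mathcal V})$, where $P_{\mathcal V}$ is the projection onto $\mathcal V$. This is at most

$$\tfrac12\mathbb E\Big[\dim\mathcal V\,\log\big(1+(\kappa\theta)^{-2}\big)+\theta^2|\Delta|^2+\kappa^{-2}\operatorname{dist}(\Delta,\mathcal V)^2\Big].$$

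By (17) and (18), $\limsup\mathcal I(X;\omega)/n\le C_\kappa\theta\log(1/\theta)$. The pair $(X,\omega)$ does not depend on $\theta$. Letting $\theta\to0$ proves $\mathcal I(X;\omega)=o(n)$.

### 6.4 Selection probabilities

Write $\psi_j=\psi_j(h_j,\omega_j)$ and $m_j=\min(|X_j|,1)$. As in Proposition 6, $\psi$ can be approximated in $\|\cdot\|_*$ by uniformly Lipschitz maps $\tilde\psi(g)$.

For fixed $m\in[0,1]^n$, the sum $\sum_jm_j(\tilde\psi_j-\mathbb E\tilde\psi_j)$ is sub-Gaussian with variance proxy $\operatorname{Lip}(\tilde\psi)^2n$. The Donsker–Varadhan inequality, used as in [19], gives

$$\Big|\mathbb E\sum_jm_j(\tilde\psi_j-\mathbb E\tilde\psi_j)\Big|\le\operatorname{Lip}(\tilde\psi)\sqrt{2n\,\mathcal I(X;g)}=o(n),$$

since $\mathcal I(X;g)=\mathcal I(X;\omega)$. The same conclusion follows for $\psi$.

The vector $\psi$ vanishes outside $\mathcal R$. Hence (7) and (16) give

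$$\limsup\frac1n\sum_j\bar\psi_j\,\mathbb E\min(|\Delta_j|,1)\le2\kappa.$$

Let $\kappa\to0$. The numbers $\bar\psi_j$ are bounded below on $\{|r_j|\le L\}$, and at most $Kn/L^4$ sites lie outside this set. This proves (14).

The bound on $\mathsf d$ follows from (7) and (14), because the excluded event contributes at most $p_K$. Finally, $\hat x_i\ne0$ exactly when $|\hat h_i|>\lambda_i$. The Gaussian laws have bounded densities because $v_i\ge1/K$. Since $n\le CN$, the bound on the selection probabilities follows as well. ∎

## 7 Synthetic datasets

### 7.1 Proof of Theorem 3

(a) Let $\bar A$ be the Frobenius projection of $A$ onto $\{\|\cdot\|\le K\}$. This projection is 1-Lipschitz and commutes with sign changes. For free parameters $(\sqrt d,Q,w)\in[0,L]^{3n}$, define $G$ by its last expression in (3), using $\bar A$. Define $W$ and $\Sigma$ from it.

These matrices are $C_L$-Lipschitz in $A$ for the Frobenius norm. They are also $C_L$-Lipschitz in the parameters, from the maximum norm to the operator norm. By sign symmetry, their off-diagonal entries have mean zero.

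The sum $\sum_j\max_{k\ne j}|W_{jk}|$ is the maximum of $\langle P,W\rangle$ over at most $(2n)^n$ matrices $P$, each with one off-diagonal entry $\pm1$ per row. Each of these quantities exceeds $\varepsilon n$ with probability at most $2e^{-\varepsilon^2n^2/C_L}$. The same holds for $\Sigma$. A union bound over $P$ and a parameter grid of size $e^{O(n)}$ shows that the coherence tends to zero in probability, uniformly on the parameter box.

Now take an actual fixed point, for which $\bar A=A$. Replacing $w$ by $\min(w,L)$ removes from $\Sigma$ a positive semidefinite matrix with trace at most $Cn/L$ and diagonal at most $K$. Replacing $d$ by $d/(1+d/L^2)$ turns $G$ into $G(I+G/L^2)^{-1}$, and $\|G\|\le C$. Together these changes move $\delta$ by at most $C/\sqrt L$. Take $L$ large.

(b) Conditioning on $\omega_j$ and applying the Poincaré inequality gives $w_j\le\tau_jv_j+K^2$. Thus $v\le Tv+C$, and Lemma 7 gives $v\le C$. It follows that $|F_j-\mathbb EF_j|\le C(1+|\xi|)$, which proves (6).

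For existence, fix $\epsilon\in(0,1]$ and a large $V$. We define a continuous self-map of the box $(d,v)\in[0,K]^n\times[\epsilon,V]^n$ in three steps.

1. Define $G$ by the last expression in (3), and let $G^{(j)}$ be its value with $d_j=0$. Put $Q_j=(Je_j)^\top G^{(j)}Je_j\ge0$, $\chi=d/(1+Qd)$ and $W=-H+HGH$. For $d>0$, the Schur complement formula gives $G_{jj}=\chi_j$, so $W_{jj}=0$. By continuity, this holds on the whole box.

2. Let $\bar\eta_j(t)=\mathbb E\eta_j(t+\sqrt{v_j}\xi;\omega_j)$. The curve $t\mapsto(\bar\eta_j(t),\,t-Q_j\bar\eta_j(t))$ is a maximal, $K^{-1}$-strongly monotone graph. Since $J$ is skew-symmetric, the equation $r=(Q-J)\bar\eta(r)$ has a unique solution. Comparison with $t=0$ bounds this solution uniformly in $(d,v,\epsilon)$. Uniqueness then gives continuity.

3. Put $\chi'=\mathbb E\eta'$ and $w=\operatorname{Var}(\eta(h)-\chi'h)$, with $h_j=r_j+\sqrt{v_j}\xi$. Output $d'=\chi'/(1-Q\chi')$ and $v'=\min\{\epsilon+(W\circ W)w,\,V\}$.

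Brouwer's theorem gives a fixed point of this map. There $\chi'=\chi$, so Lemma 7 applies and $v\le Tv+C$. The cap $V$ is therefore inactive once it is large enough. The equation in step 2 is equivalent to $r=W\mathbb EF$. A subsequential limit as $\epsilon\to0$ solves (2). ∎

### 7.2 The hypotheses for the LASSO

**The term $p_K$.** Let $A_+$ consist of the rows with $c_\mu\ge1$. Suppose that, with probability tending to one, $|A_+t|\ge\kappa|t|$ for all $t$ with at most $\kappa n$ nonzero entries. Splitting off the largest entries gives

$$|t|\le C\big(|A_+t|+\|t\|_1/\sqrt n\big)\quad\text{for all }t.$$

Comparison with $x=0$ bounds $|A_+\hat x|^2$ and $\|\hat x\|_1$ by $C\sum c_\mu y_\mu^2$. By (5) and Chebyshev's inequality, this is $O(n)$ with high probability. Hence $p_K\to0$ after $K$ is enlarged. Matrices with i.i.d. $\mathcal N(0,1/n)$ entries and $M\asymp N$ have this standard sparse eigenvalue property.

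**A deterministic family satisfying (5) with $\delta\to0$.** Let $A$ be a Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$. It is orthogonal, its entries are $\pm N^{-1/2}$, and $A\mathbf 1=\mathbf 1$. With $p=\mathbb E[c/(1+c)]$, take

$$(Q_i,\chi_i)=\big(p/(1-p),\,1-p\big),\qquad (Q_\mu,\chi_\mu)=(1,p).$$

Then $W=-J/(1-p)$. Set $v_i=1$, $r_i=t$ and $y_\mu=t(1-p)/p$, and choose $\lambda$ so that $\Pi_i=p$. Define $r_\mu$ and $v_\mu$ by (2). One equation remains:

$$\tau_\mu\big(v_\mu+(r_\mu+y_\mu)^2\big)=(1-p)^2.$$

Here $p(r_\mu+y_\mu)$ is the mean of $t+\xi$ clipped to $[-\lambda_i,\lambda_i]$. At $t=0$ the left side is smaller, since $\tau_\mu<p(1-p)$ and the Poincaré inequality gives $v_\mu\le(1-p)/p$. The left side diverges as $t\to\infty$. There is therefore a solution that does not depend on $N$. It satisfies (5), $\Sigma$ is diagonal, and $\delta=N^{-1/2}/(1-p)$.

## 8 Conclusion

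At a fixed point satisfying the stated bounds, small coherence implies that rVAMP gives the resampling distribution of the dataset in hand, on average over the coordinates. This includes LASSO selection probabilities, up to the term $p_K$.

Several questions remain open. We have no rate in $\delta$, and we do not analyze convergence of the rVAMP iteration. For the LASSO on general data, the existence of a fixed point satisfying (5) is a hypothesis to be checked. Strongly correlated groups of features can make $\delta$ large, and our theorems then give no guarantee.
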